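# Minimum Battery Size and Node Deployment for Immortal Wirelessly Powered Sensor Networks with Overlapping Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**—A wirelessly powered sensor network can survive weak charging if redundant nodes take turns to monitor each region. This is understood for disjoint regions, but overlapping regions compete for the same nodes. We determine the smallest battery with which redundancy is guaranteed to work, at every positive charging rate, for overlapping disk regions in the plane. Under steady charging, and apart from one slot of static consumption, it holds exactly two activations for equal disks and exactly three for disks of arbitrary radii. With any smaller battery, some arbitrarily redundant network fails within three slots. For equal disks, the two-activation battery suffices whenever the net harvest in every region exceeds the demand by a universal constant factor, however the harvest is distributed among the nodes. When the harvest at a site does not depend on the other deployed nodes, this gives a randomized polynomial-time deployment that uses a constant multiple of the optimal number of nodes, at a constant multiple of the charging power. For arbitrary radii, the redundancy that we require is polynomial in the inverse charging rate. No bound depends on the network size, but the constants are large.

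**Index Terms**—Wirelessly powered sensor networks, node deployment, battery capacity, sensing scheduling, cover decomposition

## I. INTRODUCTION

In a wirelessly powered sensor network (WPSN), energy base stations recharge the nodes by wireless energy transfer (WET). The power that reaches a node is often far below what continuous sensing requires. Du, Xiao, and Fischione [1] proposed to close this gap by redundancy: several nodes are placed in each region of interest, all of them harvest, and they take turns to be awake. Their analysis gives an energy balance that is necessary for immortality, a minimum deployment that satisfies it, and a sufficient battery size that grows with the total number of nodes.

In [1], each node belongs to one region, so taking turns is a round robin. In the standard sensing model, a target is monitored by any awake node within a fixed distance, so the regions are overlapping disks. The turns taken in one region then constrain all the regions that overlap it. This raises three questions. Can redundancy still compensate for weak charging? How large must the batteries be? How many nodes are needed?

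We measure energy in activations, where one activation keeps a node awake for one slot. The battery sizes below are for steady charging and exclude static consumption. Section III accounts for both static consumption and irregular charging. Our contributions are as follows.

- **Equal disks (Theorem 1).** Immortality requires a net harvest of at least 1 per slot in each region. A net harvest of $C$ per slot, for a universal constant $C$, is sufficient with batteries of size 2. The rates of the nodes may be arbitrary and unequal.
- **Deployment and WET scheduling for equal disks (Theorem 2, Corollary 1).** For fixed harvesting rates at the candidate sites, we compute a deployment with at most $2C$ times the optimal number of nodes. It is immortal at $C$ times those rates with batteries of size 2. For a fixed deployment and linear harvesting, a linear program gives the minimum transmit power within a factor $C$.
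- **Arbitrary disks (Theorem 3).** Batteries of size 3 suffice at every rate $\rho\in(0,1)$, provided that each region has $C'\rho^{-19}$ nodes, for a universal constant $C'$.
- **Optimality (Theorem 4).** The sizes 2 and 3 cannot be reduced. Below them, and at low enough rates, no amount of redundancy guarantees immortality.

Section II reviews earlier work, and Section III gives the model. Sections IV and V treat equal and arbitrary radii, and Section VI gives the lower bounds. Section VII concludes. Appendix A states the published results that we use, and Appendix B contains the proofs.

## II. RELATED WORKS

For non-rechargeable nodes, scheduling under overlapping coverage is the sensor cover problem [2]. Gibson and Varadarajan [3] obtained a constant-factor solution for intervals and for translates of a convex polygon, with arbitrary battery durations. Their polygon result builds on [4]. Disks behave differently. Pach and Pálvölgyi [5] constructed arbitrarily thick coverings by unit disks that do not split into two coverings. See [6] for a survey.

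The closest results are due to Damásdi and Pálvölgyi. For disks of arbitrary radii, they showed that three colors cannot always prevent a monochromatic disk with many points [7]. For equal disks, three colors can [8]. In our terms, [8] covers three slots with two activations per node, which is a duty cycle of $2/3$. We reach every positive duty cycle with the same two activations. They also showed that equal disks through a common point admit $k$ disjoint covers when each disk has $8k-7$ points [7]. For equal rates, this already implies that some constant battery size suffices for equal disks. It gives neither the optimal size nor unequal rates, which are the normal case under WET because of path loss.

Quasi-uniform sampling [9], [10] gives a random cover that uses each node with probability at most a constant times its rate. This meets the energy balance on average, but does not bound how often a node is used in a short period.

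**TABLE I. Comparison of guarantees**

| Work | Regions | Unequal nodes | Guarantee |
|---|---|---|---|
| [1] | disjoint | across regions | battery grows with network size |
| [3] | translates of a polygon | yes | constant-factor lifetime |
| [8] | equal disks | no | duty cycle $2/3$ |
| [9], [10] | disks | yes | time average only |
| Theorem 1 | equal disks | yes | optimal battery, constant-factor energy |
| Theorem 3 | arbitrary disks | yes | optimal battery, polynomial redundancy |

Several of our tools are borrowed. The reduction to grid cells, level curves, and intervals follows [3], [4]. Rounding by size classes follows [11], and scheduling by an irrational rotation follows [12]. Lemma 5 is a known type of coloring result [13], proved by the sampling method of [14]. Recursive splitting was used in [15] to pass from two colors to many. The main new steps are Lemma 3, which lets each node work for only two directions, and Lemmas 6 and 7, which keep three activations per node throughout the recursion.

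## III. SYSTEM MODEL AND PROBLEM FORMULATION

Let $V$ be a set of $n$ distinct sites in the plane, each of which can hold one node. Let $\mathcal D$ be a finite family of closed disks, called regions. A schedule sets $z_v(t)=1$ if node $v$ is awake in slot $t$, and $z_v(t)=0$ otherwise. It *monitors* a region if that region contains an awake node in every slot. Area coverage with a common sensing radius is a special case, since finitely many targets represent all points of the area.

Each node consumes $c\ge0$ per slot, and one more unit when awake. It receives $a_v(t)\ge0$ and has a battery of capacity $B$. As in [1], its energy evolves as

$$E_v(t+1)=\min\{E_v(t)+a_v(t),B\}-z_v(t)-c,\qquad E_v(1)=B. \tag{1}$$

**Definition 1.** A deployment is *immortal* if some schedule monitors every region and keeps $E_v(t)\ge0$ for all deployed $v$ and all $t$.

The supply has *net rates* $\rho_v\ge0$ and *irregularity* $\sigma\ge0$ if node $v$ receives at least $(\rho_v+c)T-\sigma$ in any $T$ consecutive slots. It is *steady* if $a_v(t)=\rho_v+c$ for all $t$. The energy may come from several base stations, mobile chargers, or time-varying channels. Our schedules use only the rates.

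**Definition 2.** A schedule is *$(b,\rho)$-regular* if every node $v$ is awake in at most $b+\rho_v(T-1)$ of any $T$ consecutive slots.

**Lemma 1.** *A $(b,\rho)$-regular schedule keeps all energies nonnegative if $B\ge b+c+\sigma$. Conversely, under steady supply, every schedule that keeps the energies nonnegative is $(B-c,\rho)$-regular.*

Thus $b$ is the usable battery size. The lemma also gives the necessary energy balance.

**Lemma 2.** *If $S\subseteq V$ is immortal under steady supply for some finite $B$, then*

$$\sum_{v\in S\cap D}\min\{1,\rho_v\}\ge1\qquad\text{for all }D\in\mathcal D. \tag{2}$$

The *deployment problem* asks for the smallest $S\subseteq V$ that is immortal under steady supply. We denote its size by OPT, where the optimum may use any finite battery. In this problem the rates are fixed attributes of the sites, so we do not model the shadowing between nodes considered in [1].

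## IV. NODE DEPLOYMENT AND ACTIVATION FOR EQUAL REGIONS

In this section all regions have radius 1. We fix

$$W=4\cdot10^4,\qquad C=4\cdot10^{10}.$$

These constants are not optimized. Running times refer to rational rates and to the real-RAM model with square roots.

### A. Reduction to intervals

The following lemma replaces the planar problem by four problems on a line. Each node takes part in at most two of them, which is why a battery of size 2 suffices.

**Lemma 3.** *Let $Q$ be a set of nodes in a square of side $1/300$, with weights $w_p\in(0,1]$. Consider finitely many unit disks, each containing weight at least $2W$ of $Q$. One can place each disk $D$ at a point $\xi_D$ on one of four lines, and give each node an interval on at most two of the lines, so that for every $D$:*

1. *every node whose interval contains $\xi_D$ lies in $D$;*
2. *these nodes have total weight at least $W/4$.*

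*The construction takes expected polynomial time.*

### B. Problem solution

Algorithm 1 takes a fractional deployment $x$ and duty cycles $r$. It selects nodes and gives each selected node at most two *phase intervals* in $[0,1)$.

**Algorithm 1: Two-interval deployment and activation**

*Input:* $x,r\in[0,1]^V$ with $\sum_{v\in D}x_vr_v\ge C$ for all $D\in\mathcal D$.

1. Set $w_v=x_vr_v$, and discard the sites of weight zero.
2. Partition the plane into squares of side $1/300$. Assign each region to a square in which it has weight at least $2W$.
3. Apply Lemma 3 in each square.
4. On each line, round $x$ to a set of nodes, separately in each class $2^{-i-1}<r_v\le2^{-i}$.
5. On each line, run the interval scheduler of [3], and rescale its output to phase intervals.
6. Wake node $v$ in slot $t$ if the fractional part of $t\sqrt2$ lies in one of its phase intervals.

**Lemma 4.** *Algorithm 1 runs in expected polynomial time and selects at most $2\sum_vx_v$ nodes. Each selected node $v$ has at most two phase intervals, each of length at most $r_v/8$. For every region, the phase intervals of its nodes cover $[0,1)$. The resulting schedule monitors every region and is $(2,r)$-regular.*

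### C. Performance analysis and discussions

**Theorem 1.** *Suppose that the regions are equal disks, all sites are occupied, and*

$$\sum_{v\in D}\rho_v\ge C\qquad\text{for all }D\in\mathcal D. \tag{3}$$

*Then a $(2,\rho)$-regular schedule monitors every region. Hence the network is immortal whenever $B\ge2+c+\sigma$.*

By Lemma 2, condition (3) is necessary up to the value of the constant. In particular, $O(1/\rho)$ nodes of rate $\rho\le1$ per region suffice wherever they are placed, and $1/\rho$ are necessary. The schedule needs no battery feedback, since each node only stores two intervals and counts slots.

**Theorem 2.** *Suppose that the regions are equal disks and the deployment problem is feasible. In expected polynomial time one can find $S\subseteq V$ with $|S|\le2C\cdot\mathrm{OPT}$, together with a $(2,C\rho)$-regular schedule on $S$ that monitors every region.*

Multiplying the received power by $C$ gives net rates of at least $C\rho$. Thus the number of nodes and the charging power are both within constant factors of the benchmark.

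We can also optimize the WET schedule for a fixed deployment. Suppose that the chargers choose one of finitely many beam configurations in each slot. At transmit power $P$, configuration $j$ delivers $P\alpha_{jv}$ to node $v$. Suppose that the following linear program is feasible, and let $P^*$ be its value:

$$\min_{q,\rho\ge0}\ \sum_jq_j\quad\text{s.t.}\quad\sum_jq_j\alpha_{jv}\ge c+\rho_v\ \ \forall v,\qquad\sum_{v\in D}\rho_v\ge1\ \ \forall D. \tag{4}$$

**Corollary 1.** *For equal disks, no finite battery allows immortality at a power below $P^*$. Power $CP^*$ allows immortality with*

$$B=2+c+2CP^*\max_v\sum_j\alpha_{jv}.$$

When each node is reached by a single beam, as in [1], the last term is the energy of two charging slots.

Lemma 4 also gives the optimal repair of the failure of cover decomposition found in [5].

**Corollary 2.** *Consider finitely many targets and finitely many equal sensing disks.*

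1. *If every target lies in at least $Ck$ disks, then there are $k$ covers of the targets that together use each disk at most twice.*
2. *Suppose that the disks have arbitrary battery durations, which sum to at least $L$ at every target. Then all targets can be covered for time $L/C$, with each disk switched on at most twice.*

By [5], "twice" cannot be replaced by "once" in either statement, whatever the constant.

## V. NODE ACTIVATION FOR REGIONS OF ARBITRARY RADII

For arbitrary radii we use two properties, which hold for every $X\subseteq V$.

- **(P1)** At most $3|X|$ distinct pairs have the form $D\cap X$ with $D\in\mathcal D$.
- **(P2)** The set $X$ has a four-coloring in which every $D\cap X$ with at least two nodes contains two colors.

Both are standard. Enlarge the disks slightly and perturb the nodes into general position, without changing any incidence. The pairs in (P1) are then edges of the planar Delaunay graph of $X$. Every disk with at least two nodes of $X$ contains an edge of that graph, so (P2) follows from the four color theorem.

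Property (P2) guarantees only one node outside the dominant color of a region. The next two lemmas raise this to a constant fraction.

**Lemma 5.** *For every $X\subseteq V$ and integer $m\ge2$, the nodes of $X$ can be labeled with $17m$ labels so that every region with at least $m$ nodes of $X$ contains $m$ nodes with distinct labels.*

**Lemma 6.** *For every $X\subseteq V$ and integer $s\ge1$, there is a partition $X=X_1\cup\dots\cup X_4$ such that every region with at least $204s$ nodes of $X$ has at least $s$ nodes in each of two different parts.*

Algorithm 2 uses this partition to distribute the slots of a period. Each part is excused from a different quarter of the slots.

**Algorithm 2: Split$(X,\Lambda,d)$**

*Input:* a node set $X$, a set $\Lambda$ of slots, and an integer $d\ge0$ with $|\Lambda|-3<(4/3)^d$.

1. If $|\Lambda|\le3$, give all slots of $\Lambda$ to every node of $X$, and stop.
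2. Partition $X$ by Lemma 6 with $s=204^{d-1}$.
3. Choose disjoint sets $\Lambda_1,\dots,\Lambda_4\subseteq\Lambda$ of size $\lfloor|\Lambda|/4\rfloor$.
4. Call Split$(X_j,\Lambda\setminus\Lambda_j,d-1)$ for $j=1,\dots,4$.

**Lemma 7.** *For every $X\subseteq V$ and $k\ge1$, each node of $X$ can be given at most three of $k$ slots so that every region with at least $204\,k^{18.5}$ nodes of $X$ has an awake node in all $k$ slots.*

**Theorem 3.** *There is a universal constant $C'$ with the following property. Suppose that the regions are arbitrary disks, all sites are occupied, and*

$$\sum_{v\in D}\rho_v^{19}\ge C'\qquad\text{for all }D\in\mathcal D.$$

*Then a $(3,\rho)$-regular schedule monitors every region. Hence the network is immortal whenever $B\ge3+c+\sigma$.*

**Remark 1.** The proof uses only (P1) and (P2). By [16], these also hold when the nodes have sensing disks of different radii and a node monitors every region that its disk meets. Theorem 3 therefore holds in that model too, with the sum taken over the nodes that can monitor $D$.

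## VI. MINIMUM BATTERY SIZE

**Theorem 4.** *Let $j=2$ for equal disks and $j=3$ for arbitrary disks. Let $b\ge0$ and $\rho>0$ satisfy $b+(j-1)\rho<j$. For every $m$, there is a network with at least $m$ nodes in every region, steady net rate $\rho$ at every node, and capacity $B=b+c$, that cannot monitor all regions during the first $j$ slots.*

The hypothesis holds for any $b<j$ once $\rho$ is small enough. The theorem is a short consequence of the constructions in [5] and [7]. Together with Theorems 1 and 3, it determines the threshold: under steady supply, enough redundancy guarantees immortality at every positive rate if and only if $B-c\ge2$ for equal disks, and if and only if $B-c\ge3$ for arbitrary disks.

## VII. CONCLUSIONS AND FUTURE WORKS

Redundant nodes can compensate for arbitrarily weak wireless charging even when disk regions overlap, provided that the batteries reach a sharp threshold of two or three activations. For equal disks, the minimum battery is compatible with an energy supply and a deployment size that are within constant factors of optimal.

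We have not determined the best exponent in Theorem 3. In particular, we do not know whether $O(1/\rho)$ nodes per region suffice for arbitrary disks with a battery of exactly three activations. It would also be useful to reduce $C$ to a practical value and to include shadowing in the deployment guarantee.

## APPENDIX A. PUBLISHED RESULTS USED

Besides the four color theorem, Kolmogorov's maximal inequality, and the total unimodularity of interval matrices, the proofs use the following results.

**(A1)** [3, Section 4]. Consider finitely many points on a line and finitely many intervals with positive integer durations. Suppose that the durations of the intervals containing each point sum to at least $L$. In polynomial time, one can give each interval at most one run of consecutive integer times, no longer than its duration, so that every point is covered at each time $1,\dots,\lfloor L/5\rfloor$.

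**(A2)** [5]. For every $m$, there are a finite point set and finitely many unit disks, each containing at least $m$ of the points, such that every two-coloring of the points leaves some disk monochromatic.

**(A3)** [7, Theorem 1]. The same holds for three-colorings if the disks may have arbitrary radii.

**(A4)** [17]. For every probability vector $\beta$, there is an infinite sequence in which, for all $j$ and $T$, the number of occurrences of $j$ among the first $T$ terms differs from $\beta_jT$ by less than 1.

The disks in (A2) and (A3) may be taken closed, by shrinking them by a common factor close to 1.

## APPENDIX B. PROOFS

### A. Lemmas 1 and 2

*Proof of Lemma 1:* For $s\le t$, equation (1) gives

$$E_v(t+1)\le B+\sum_{\tau=s+1}^{t}a_v(\tau)-\sum_{\tau=s}^{t}\bigl(z_v(\tau)+c\bigr). \tag{5}$$

Equality holds when $s$ is the last slot, up to $t$, in which the minimum in (1) equals $B$. Such a slot exists because $E_v(1)=B$. Put $T=t-s+1$. For a $(b,\rho)$-regular schedule, the right side of (5) is at least

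$$B+(\rho_v+c)(T-1)-\sigma-b-\rho_v(T-1)-cT=B-b-c-\sigma.$$

Conversely, under steady supply, (5) and $E_v(t+1)\ge0$ give $\sum_{\tau=s}^tz_v(\tau)\le B-c+\rho_v(T-1)$. ∎

*Proof of Lemma 2:* The nodes of a region are awake at least $T$ times in total during the first $T$ slots. By Lemma 1, node $v$ contributes at most $\min\{T,B+\rho_vT\}$. Divide by $T$ and let $T\to\infty$. ∎

### B. Lemma 3

*Proof:* Put the origin at the center of the square, and let $\delta=1/200$. Every node has norm at most $\delta$. All weights below refer to $Q$.

A unit disk whose center has norm less than $1/2$ contains all of $Q$. We replace it by a unit disk whose center has norm $1/2$, which also contains $Q$. Every given disk now has a center of norm between $1/2$ and $1+\delta$.

**Step 1: Light directions.** Call a point $g$ a *light center* of node $p$ if $|g-p|=1$ and the open unit disk around $g$ has weight less than $W$. Let $\Theta(p)$ be the set of directions, seen from the origin, of the light centers of $p$.

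Let $g$ be a light center of $p$. If $q\ne p$ is a node and the angle between $q-p$ and $g$ is at most $89^\circ$, then

$$|q-g|^2-|p-g|^2=\langle q-p,q+p\rangle-2\langle q-p,g\rangle\le2|q-p|\bigl(\delta-(1-\delta)\cos89^\circ\bigr)<0.$$

So $q$ lies in the open unit disk around $g$. We have shown:

(∗) For each $\theta\in\Theta(p)$, the closed cone with apex $p$, direction $\theta$, and half-angle $89^\circ$ has weight less than $W$, excluding $p$.

**Step 2: Outside a set of weight $O(W)$, each node needs only two directions.** Call $p$ *wide* if two directions of $\Theta(p)$ make an angle in $[10^\circ,170^\circ]$. Their cones overlap and together span at least $188^\circ$. They therefore contain a closed half-plane that has $p$ on its boundary and whose inner normal is at a multiple of $5^\circ$. By (∗), this half-plane has weight less than $2W+1$.

Fix one of the 72 normals. Among the wide nodes that use it, take one that is lowest in the direction of that normal. Its half-plane contains all the others. Hence the wide nodes have total weight at most $72(2W+1)$.

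If $p$ is not wide, any two directions of $\Theta(p)$ make an angle below $10^\circ$ or above $170^\circ$. Call $p$ *two-sided* if the second case occurs, and let $Z$ be the set of two-sided nodes. For $p\in Z$, choose such a pair of directions, and let the *axis* of $p$ be the line through the origin spanned by one of them. The two chosen cones contain every line through $p$ that makes an angle of at most $79^\circ$ with this axis.

Call $p,q\in Z$ *far* if their axes make an angle above $22^\circ$. The line $pq$ cannot then make an angle above $79^\circ$ with both axes. So one of $p,q$ lies in a chosen cone of the other. By (∗),

$$\sum_{\{p,q\}\text{ far}}w_pw_q\le2W\sum_{p\in Z}w_p.$$

If $Z$ is nonempty, averaging gives a node $p_0\in Z$ whose far partners have total weight at most $4W$. Rotate the coordinates so that the axis of $p_0$ is vertical.

Let $Y$ consist of the wide nodes and, if $Z$ is nonempty, the far partners of $p_0$. Then

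$$\sum_{p\in Y}w_p\le72(2W+1)+4W\le150W. \tag{6}$$

Consider the four arcs of directions within $47^\circ$ of up, down, left, and right. We claim that $\Theta(p)$ meets at most two of them when $p\notin Y$.

- If $p$ is two-sided, its directions lie within $10^\circ+22^\circ=32^\circ$ of the vertical line. They miss the left and right arcs.
- Otherwise, its directions are pairwise within $10^\circ$. They cannot meet two opposite arcs, which are $86^\circ$ apart. Any three arcs include an opposite pair.

**Step 3: Four lines.** Assign each disk to a coordinate direction within $45^\circ$ of the direction of its center. We describe the line for "up". The other three are obtained by rotation.

A disk $D$ assigned to "up" has center $(\xi_D,\eta_D)$ with $|\xi_D|<0.72$ and $\eta_D>\delta$. Place it at $\xi_D$. For a node $p=(p_1,p_2)$ and $|\xi|\le0.72$, define

$$h_p(\xi)=p_2+\sqrt{1-(\xi-p_1)^2}.$$

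Then $p\in D$ if and only if $h_p(\xi_D)\ge\eta_D$. The functions $h_p$ are translates of one concave function, so every difference $h_q-h_p$ is monotone.

Say that $p$ is *exposed* at $\xi$ if the nodes $q$ with $h_q(\xi)>h_p(\xi)$ have total weight less than $W$. Let $J_p$ be the smallest interval containing all the points $\xi_D$ at which $p$ is exposed. It is empty if there are none. We establish three facts.

(a) *If $J_p$ is nonempty, then $\Theta(p)$ meets the "up" arc.* Suppose that $p$ is exposed at $\xi$, and put $g=(\xi,h_p(\xi))$. Then $|g-p|=1$ and $h_p(\xi)>\delta$. The open unit disk around $g$ contains exactly the nodes with $h_q(\xi)>h_p(\xi)$, so $g$ is a light center. Its angle from the vertical is at most $\arcsin(0.72/0.995)<47^\circ$.

(b) *The nodes with $\xi_D\in J_p$ have weight at least $W$.* Sort the nodes by decreasing $h_p(\xi_D)$. The shortest initial segment of weight at least $W$ consists of exposed nodes.

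(c) *If $\xi_D\in J_p$, then $p\in D$.* There are $\xi'\le\xi_D\le\xi''$ at which $p$ is exposed. By monotonicity, a node with $h_q>h_p$ at $\xi_D$ also has $h_q>h_p$ at $\xi'$ or at $\xi''$. Such nodes therefore have weight less than $2W$. If $p\notin D$, they would include all the nodes of $D$, whose weight is at least $2W$. This is a contradiction.

By (a) and Step 2, every node outside $Y$ has an interval on at most two lines.

**Step 4: The exceptional nodes.** Give each $p\in Y$ an independent uniform sign $\varepsilon_p$. If $\varepsilon_p=1$, the node keeps only its "up" and "down" intervals. Otherwise it keeps only its "left" and "right" intervals. Property 1 still holds by (c). By (b), the weight retained at $\xi_D$ is at least

$$\frac W2-\frac12\Bigl|\sum_{p\in Y:\ \xi_D\in J_p}\varepsilon_pw_p\Bigr|. \tag{7}$$

The sum in (7) is the difference of two prefix sums. One runs over the intervals whose left endpoint is at most $\xi_D$, and the other over those whose right endpoint is less than $\xi_D$. The four lines thus involve eight fixed orderings of subsets of $Y$.

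By (6) and $w_p\le1$, we have $\sum_{p\in Y}w_p^2\le150W$. By Kolmogorov's inequality, the probability that some prefix sum in some ordering has absolute value at least $W/4$ is at most

$$8\cdot\frac{150W}{(W/4)^2}=0.48.$$

Outside this event, (7) is at least $W/4$ for every disk. This proves property 2.

Each $\Theta(p)$ is a union of $O(|Q|)$ arcs, determined by intersections of unit circles. Steps 1–3 therefore take polynomial time. The signs in Step 4 can be checked, and redrawn until they succeed. ∎

### C. Lemma 4

*Proof:* A unit disk meets fewer than $4\cdot10^5$ squares, and $C\ge4\cdot10^5\cdot2W$. So step 2 of the algorithm is possible.

Fix one line from Lemma 3. Let $V_i$ be the set of nodes that have an interval on this line and satisfy $2^{-i-1}<r_v\le2^{-i}$, where $i\ge0$. For a point $\xi=\xi_D$, put

$$x_i(\xi)=\sum_{v\in V_i:\ \xi\in J_v}x_v.$$

Consider the constraints

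$$0\le y_v\le1,\qquad\sum_{v\in V_i:\ \xi\in J_v}y_v\ge\lfloor x_i(\xi)\rfloor\quad\text{for all points }\xi=\xi_D\text{ on the line}.$$

Their matrix is totally unimodular, and $x$ is feasible. Linear programming therefore gives a binary solution with $\sum_{V_i}y_v\le\sum_{V_i}x_v$. Select the nodes with $y_v=1$. Each node occurs on at most two lines, so at most $2\sum_vx_v$ nodes are selected in total.

At each point $\xi=\xi_D$, the nodes selected on this line satisfy

$$\sum_{v:\ \xi\in J_v}y_vr_v\ge\sum_{i\ge0}2^{-i-1}\bigl(x_i(\xi)-1\bigr)\ge\frac12\sum_{v:\ \xi\in J_v}x_vr_v-1\ge\frac W8-1.$$

Give each selected node the duration $\lfloor nr_v\rfloor$, omitting zero durations. The durations at each point sum to at least $n(W/8-2)\ge40n$. By (A1), we can cover every point at all times $1,\dots,8n$, with at most one run per node. Discard all later times, and map time $\tau$ to $[(\tau-1)/(8n),\tau/(8n))$. The run of $v$ becomes a phase interval of length at most $r_v/8$. By property 1 of Lemma 3, the phase intervals of the nodes in each region cover $[0,1)$. Hence step 6 monitors every region.

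It remains to prove regularity. Let $\ell\ge1$ be an integer, and let $u$ be the integer nearest to $\ell\sqrt2$. Then

$$|\ell\sqrt2-u|=\frac{|2\ell^2-u^2|}{\ell\sqrt2+u}\ge\frac1{4\ell}.$$

Two slots whose phases lie in the same interval of length at most $r_v/8$ are therefore at least $2/r_v$ apart. So each phase interval wakes $v$ at most $1+r_v(T-1)/2$ times in $T$ consecutive slots. The two intervals together give at most $2+r_v(T-1)$. ∎

### D. Theorems 1 and 2

*Proof of Theorem 1:* Keep every node with $\rho_v\ge1$ permanently awake. This is $(2,\rho)$-regular, and it monitors every region that contains such a node. Apply Lemma 4 to the remaining nodes and regions, with $x_v=1$ and $r_v=\rho_v$. Lemma 1 gives immortality. ∎

*Proof of Theorem 2:* Let $x^*$ solve

$$\min\sum_vx_v\quad\text{s.t.}\quad\sum_{v\in D}x_v\min\{1,\rho_v\}\ge1\ \ \forall D,\qquad0\le x_v\le1.$$

By Lemma 2, $\sum_vx_v^*\le\mathrm{OPT}$. Put $x_v=\min\{1,Cx_v^*\}$ and $r_v=\min\{1,C\rho_v\}$. Deploy every site with $x_v=r_v=1$, and keep it permanently awake.

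Every other site satisfies

$$x_vr_v\ge Cx_v^*\min\{1,\rho_v\}.$$

Indeed, if $x_v<1$, then $x_v=Cx_v^*$ and $r_v\ge\min\{1,\rho_v\}$. If $r_v<1$, then $r_v=C\rho_v$ and $x_v\ge x_v^*$.

Every region that is not yet monitored therefore has $\sum_{v\in D}x_vr_v\ge C$. Apply Lemma 4 to these regions and the remaining sites. The total number of nodes is at most $2\sum_vx_v\le2C\cdot\mathrm{OPT}$. The schedule is $(2,r)$-regular, and $r\le C\rho$. ∎

### E. Corollaries 1 and 2

*Proof of Corollary 1:* Consider an immortal operation at power $P$. Along some sequence of horizons, the frequencies of the beam configurations converge to limits $\beta_j$, and the duty cycles converge to limits $\rho_v$. Conservation of energy and monitoring show that $q=P\beta$ and $\rho$ are feasible in (4). Hence $P\ge P^*$.

Conversely, let $(q,\rho)$ be optimal in (4), and schedule the beams by (A4) with $\beta=q/P^*$. Configuration $j$ occurs at least $\beta_jT-2$ times in any $T$ consecutive slots. At power $CP^*$, node $v$ then receives at least

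$$C(c+\rho_v)T-2CP^*\sum_j\alpha_{jv}.$$

So the supply has net rates $C\rho$ and irregularity $2CP^*\max_v\sum_j\alpha_{jv}$. Apply Theorem 1. ∎

*Proof of Corollary 2:* Regard the centers of the sensing disks as nodes, and the equal disks around the targets as regions. Coincident centers can be separated by a small perturbation, after slightly enlarging the common radius.

For part 1, apply Lemma 4 with $x_v=1$ and $r_v=1/k$. Each of the phases $0,1/k,\dots,(k-1)/k$ gives a cover, and each phase interval contains at most one of these phases.

For part 2, let $d_v$ be the durations. Keep the disks with $d_v\ge L/C$ on throughout. Apply Lemma 4 to the remaining disks and targets, with $x_v=1$ and $r_v=Cd_v/L$. Stretch the phase intervals by the factor $L/C$. Disk $v$ is then on for a total time of at most $d_v/4$. ∎

### F. Lemma 5

*Proof:* For $U\subseteq X$, let $G(U)$ join two nodes if they lie in a common region that contains at most $m$ nodes of $U$. Fix one such region for each edge.

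Sample each node of $U$ independently with probability $1/m$. An edge is exactly the set of sampled nodes in its region with probability at least

$$m^{-2}(1-1/m)^{m-2}\ge\frac1{em^2}.$$

By (P1), the expected number of such edges is at most $3|U|/m$. Hence $G(U)$ has at most $3em|U|$ edges. If $U$ is nonempty, it has a node of degree at most $6em\le17m-1$.

Starting from $U=X$, repeatedly remove such a node and recompute the graph. Label the nodes in reverse order of removal. Give each node a label different from those of its neighbors at the time of its removal. This needs at most $17m$ labels.

Consider the last $m$ nodes removed from a region. When one of them is removed, the region has at most $m$ remaining nodes, so that node is adjacent to all the others that remain. These $m$ nodes therefore have distinct labels. ∎

### G. Lemma 6

*Proof:* Apply Lemma 5 with $m=204s$. Divide the $17m$ labels into $m/2$ groups of 34, which also divides $X$ into groups. Four-color each group separately by (P2), and let $X_j$ be the set of all nodes of color $j$.

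Take $m$ nodes with distinct labels in a region. At most $m/2$ of them are the only chosen node in their group. The others number at least $m/2$, with at most 34 in a group. So the region has at least two nodes in each of at least $m/68=3s$ groups, and it contains two colors in each of these groups.

For every color $j$, the region thus has at least $3s$ nodes outside $X_j$, and hence at least $s$ nodes in one other part. Apply this first to any $j$, and then to the part just found. ∎

### H. Lemma 7

*Proof:* We show by induction on $d$ that Split$(X,\Lambda,d)$ gives each node at most three slots, and that every region with at least $204^d$ nodes of $X$ receives all slots of $\Lambda$.

This is clear if $|\Lambda|\le3$, which includes the case $d=0$. Otherwise,

$$|\Lambda\setminus\Lambda_j|-3\le\tfrac34(|\Lambda|-3)<(4/3)^{d-1},$$

so the recursive calls are valid. Each node belongs to exactly one call, and so receives at most three slots.

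By Lemma 6, a region with at least $204^d$ nodes has at least $204^{d-1}$ nodes in each of two different parts $X_i$ and $X_j$. By induction, it receives all slots of $\Lambda\setminus\Lambda_i$ and of $\Lambda\setminus\Lambda_j$. Their union is $\Lambda$, because $\Lambda_i$ and $\Lambda_j$ are disjoint.

Finally, take $|\Lambda|=k$ and $d=\lceil\log_{4/3}k\rceil$. Since $\log_{4/3}204<18.5$, we have $204^d\le204\,k^{18.5}$. ∎

### I. Theorem 3

*Proof:* Keep the nodes with $\rho_v\ge1$ permanently awake, and those with $\rho_v=0$ asleep. For $i\ge1$, apply Lemma 7 to the class of nodes with $2^{-i}\le\rho_v<2^{1-i}$, using $k_i=3\cdot2^i$ slots. Repeat that schedule with period $k_i$. In $T$ consecutive slots, a node of this class is awake at most

$$3\lceil T/k_i\rceil\le3+\rho_v(T-1)$$

times. So the combined schedule is $(3,\rho)$-regular.

Suppose that a region $D$ is not monitored. Then it has no node with $\rho_v\ge1$, and it has fewer than $204\,k_i^{18.5}$ nodes in class $i$ for every $i$. Therefore

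$$\sum_{v\in D}\rho_v^{19}<\sum_{i\ge1}204\,(3\cdot2^i)^{18.5}\,2^{19(1-i)}.$$

The series converges, and we take its sum as $C'$. The hypothesis then excludes such a region. Lemma 1 gives immortality. ∎

### J. Theorem 4

*Proof:* Take the points and disks of (A2) if $j=2$, and those of (A3) if $j=3$. Suppose that the energies remain nonnegative during the first $j$ slots. By (5), each node is awake in at most $b+(j-1)\rho<j$ of these slots, so it sleeps in at least one of them.

Color each node by the first slot in which it sleeps. This uses at most $j$ colors, so some region is monochromatic. All the nodes of that region sleep in the same slot, and the region is not monitored. ∎
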